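# Semidiscrete Marginals from Polylogarithmically Many Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidiscrete flow matching (Mousavi-Hosseini et al., 2025) sends noise to one of $N$ data points through a potential $g\in\mathbb R^N$. The potential is tuned until the law $m(g)$ of the selected point matches the data weights. Estimating $m(g)$ in total variation by counting assignments takes order $N$ noise samples. We show how far this number can be lowered, for standard Gaussian noise and the dot-product cost.

We read the $N\times B$ cost matrix of $B$ samples as a dataset in $\mathbb R^B$. For any data in any dimension, the marginal of this *sketch* has expected error $O(\log N/\sqrt B)$ at a given potential. No estimator that sees the data only through $B$ cost columns has a better worst-case rate. With high probability, the error is $O(\log^2(NB)/B^{1/4})$ for all potentials at once, so a potential fitted in polylogarithmic dimension transfers to the original data. For some datasets, no embedding into $o(\log^2N)$ dimensions, linear or not, preserves all marginals. Finally, without entropic regularization and at fixed accuracy, the total variation stopping criterion takes $\mathrm{polylog}(N)$ inner product searches. The $\chi^2$ criterion needs $\Omega(\sqrt N)$ searches when each reports only its winner.

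## 1 Introduction

Flow matching regresses a velocity field on pairs of noise and data. Semidiscrete flow matching (SD-FM; Mousavi-Hosseini et al., 2025) forms these pairs by optimal transport from a Gaussian to the whole dataset $y_1,\dots,y_N\in\mathbb R^d$. It first fits a potential $g$ by stochastic gradient descent (SGD). It then pairs each noise $x$ with the point maximizing $\langle x,y_j\rangle+g_j$. The first stage is governed by the law $m(g)$ of this maximizer: the gradient of the dual objective is $b-m(g)$, where $b$ holds the data weights.

**Estimating the marginal.** Counting winners takes order $N$ samples to estimate $m(g)$ in total variation (TV). For this reason, SD-FM sets the criterion $\mathrm{TV}(m(g),b)$ aside and monitors an unbiased estimate of $\chi^2(m(g)\Vert b)$. Yet each sample is compared with all $N$ data points, and counting keeps only the index of the best one. We ask how much the other comparisons reveal.

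**Reducing the dimension.** One sample costs $O(Nd)$ operations. SD-FM lowers this cost by working with leading principal components, which changes the coupling. We ask whether the potential of the *original* coupling can be fitted in low dimension.

**The sketching approach.** Both questions are answered by treating the costs of $B$ noise samples as a new dataset in $\mathbb R^B$. After the background in Section 2:

- We prove in Section 3 that the sketch estimates $m(g)$ at rate $\log N/\sqrt B$, and that this rate is minimax optimal given $B$ cost columns. At fixed accuracy, dimension $O(\log^8N)$ preserves the marginals of all potentials simultaneously, and dimension $\Omega(\log^2N)$ can be necessary. The upper bounds do not depend on $d$, on the diameter of the data or on its separation.
- We show in Section 4 that, for unregularized couplings and adaptive searches, TV is exponentially cheaper to monitor than $\chi^2$. At fixed tolerance, the $\chi^2$ estimator of SD-FM is optimal among methods that see only winners.

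## 2 Background and related work

**Semidiscrete couplings.** Let $\gamma=\mathcal N(0,I_d)$ and $X\sim\gamma$. The $N\ge2$ data points are distinct, their weights $b_j$ are positive and sum to one, and the cost is $-\langle x,y\rangle$. For $g\in\mathbb R^N$, set
$$J_g(x)=\arg\max_j\ \big[\langle x,y_j\rangle+g_j\big],$$
with ties going to the smallest index. The *Laguerre cells* $K_j=\{J_g=j\}$ are convex and partition $\mathbb R^d$. With regularization $\varepsilon\ge0$, the marginal is
$$m_j(g)=\gamma(K_j)\quad(\varepsilon=0),\qquad m_j(g)=\mathbb E\,\frac{b_je^{(\langle X,y_j\rangle+g_j)/\varepsilon}}{\sum_k b_ke^{(\langle X,y_k\rangle+g_k)/\varepsilon}}\quad(\varepsilon>0).$$
By duality, the coupling induced by $g$ is optimal, at regularization $\varepsilon$, between $\gamma$ and $\sum_jm_j(g)\delta_{y_j}$. Fitting the potential therefore means solving $m(g)=b$.

We write $\mathrm{TV}(p,q)=\sum_j(p_j-q_j)_+$. Logarithms are natural, and $c,C,N_0$ denote positive absolute constants.

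**Sampling the source.** SGD for this problem goes back to Genevay et al. (2016). Genans et al. (2025) obtain minimax rates in the number of samples, with bounds that grow with the number of atoms. Their sources are general. Our results use a property of the Gaussian: a normalized linear combination of samples is again a sample, and its costs are already known.

**Gaussian comparison.** Our sketch is a Gaussian multiplier bootstrap. The bounds of Chernozhukov et al. (2017, 2023) control its *additive* error on rectangles. Chattopadhyay et al. (2019) use random projections to preserve Gaussian measures of polytopes, also additively. Applied to cells of mass $1/N$, such bounds need $B$ polynomial in $N$. Imaizumi and Otsu (2020) approximate laws of maximizers under a positive definiteness condition. Here the covariance of the scores may be arbitrarily degenerate.

**Random sections.** Klartag and Regev (2011) used hypercontractivity to show that random subspaces sample small subsets of the sphere accurately. Ghazi et al. (2018) reduce dimension in Gaussian space by the substitution that we use. Our Lemma 7 is a second-moment version of these ideas. It treats one set fixed in advance, whereas a potential fitted on the sketch depends on the projection.

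**Testing distributions.** From independent labels alone, estimating the TV distance to uniform takes $\Theta(N/\log N)$ samples at small fixed accuracy (Valiant and Valiant, 2011). For $\varepsilon=0$ and uniform $b$, the estimator of SD-FM is the collision statistic. It separates $\chi^2\le\tau/2$ from $\chi^2\ge\tau$ with $O(\sqrt N/\tau)$ samples (Diakonikolas et al., 2019). TV becomes easy if one can also evaluate the probability of a sampled label (Canonne and Rubinfeld, 2014). Section 4 builds such evaluations out of searches.

## 3 Sketching Semidiscrete Optimal Transport

Let $G\in\mathbb R^{d\times B}$ have independent columns $x_1,\dots,x_B\sim\gamma$. The *sketch* of the dataset is
$$\tilde y_j=B^{-1/2}G^\top y_j=B^{-1/2}\big(\langle x_1,y_j\rangle,\dots,\langle x_B,y_j\rangle\big).$$
Let $\tilde m(g)$ be the marginal of Section 2 for these points, with noise $\mathcal N(0,I_B)$ and the same $g$, $b$ and $\varepsilon$. All proofs are in Appendix A.

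**One potential.** Although $m(g)$ has $N$ entries, order $\log^2N$ samples recover it to any fixed accuracy.

> **Theorem 1.** For every dataset, every $\varepsilon\ge0$ and $B\ge1$, and every fixed $g$,
> $$\mathbb E\,\mathrm{TV}\big(\tilde m(g),m(g)\big)\le C\,\frac{\log N}{\sqrt B}.$$

The sketched noise has a random direction and a radius that fluctuates by about $B^{-1/2}$. A general subset of $\mathbb R^d$ can be sensitive to dilations as small as $1+d^{-1/2}$. Convex partitions are far more stable.

> **Proposition 2.** Let $K_1,\dots,K_N$ partition $\mathbb R^d$ into convex sets, and let $p_j(r)=\mathbb P(rX\in K_j)$. For every $r>0$,
> $$\mathrm{TV}\big(p(r),p(1)\big)\le2\log N\,|\log r|.$$

**All potentials.** Theorem 1 does not apply to a potential fitted on the sketch. The next result does.

> **Theorem 3.** For every dataset and every $B\ge1$, with probability at least $1-1/(NB)$,
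> $$\sup_{\varepsilon\ge0}\ \sup_{g\in\mathbb R^N}\mathrm{TV}\big(\tilde m(g),m(g)\big)\le C\,\frac{\log^2(NB)}{B^{1/4}}.$$

Fix $\eta\in(0,1/2)$ and take $B=O(\eta^{-4}\log^8(N/\eta))$ large enough. On the event of Theorem 3, any solver that reaches $\chi^2(\tilde m(g)\Vert b)\le\tau$ on the sketch returns a potential with
$$\mathrm{TV}(m(g),b)\le\tfrac12\sqrt\tau+\eta$$
on the original data. After one $O(NdB)$ matrix product, the fitting stage no longer involves $d$.

The proof shows that a cell of mass $p$ is thin in only $O(\log(2/p))$ directions, and that these directions are spanned by differences of data points. There are few enough such spans for the sketch to preserve all of them. In the remaining directions, the cell has enough slack for Slepian's inequality.

Preserving distances, as in Johnson and Lindenstrauss (1984), would not suffice. A nonlinear map of distortion $1+O(1/N)$ can move a marginal by $1/6-o(1)$ in TV (Remark 11).

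**Lower bounds.** A *cost column* is a vector $(\langle x,y_j\rangle)_{j\le N}$. Consider randomized estimators that know $d$ and $g$, and see the data only through the cost columns of $B$ adaptively chosen points $x$.

> **Theorem 4.** Let $\varepsilon=0$ and $N\ge N_0$.
>
> (a) For every $B\ge1$ there is a dimension $d$ such that every such estimator $\hat m$ has, on some dataset in $\mathbb R^d$ and at $g=0$,
> $$\mathbb E\,\mathrm{TV}\big(\hat m,m(0)\big)\ge c\min\Big\{1,\frac{\log N}{\sqrt B}\Big\}.$$
>
> (b) There are a dataset and two potentials $g^1,g^2$ with the following property. Let $y'_1,\dots,y'_N\in\mathbb R^D$ be any random points, with marginal $m'$ under noise $\mathcal N(0,I_D)$. If $\mathbb E\,\mathrm{TV}(m'(g^i),m(g^i))\le1/4$ for $i=1,2$, then $D\ge(\log N)^2/25$.

Part (a) matches Theorem 1 in both $N$ and $B$. Part (b) covers nonlinear and data-dependent embeddings. With Theorem 1, it shows that $\Theta(\log^2N)$ is the optimal worst-case dimension at accuracy $1/4$, for a randomized embedding chosen independently of the potential.

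## 4 Convergence criteria for semidiscrete couplings

We now take $\varepsilon=0$, the setting recommended for SD-FM. A *search* evaluates $J_g$ at one chosen point.

**Total variation.** On a random subspace of dimension $O(\log^2N)$, cell masses become volumes of convex bodies. One search tests membership in such a body.

> **Theorem 5.** Let $\varepsilon=0$ and $\eta\in(0,1/2)$. For every dataset, $g$ and $b$, Algorithm 1 estimates $\mathrm{TV}(m(g),b)$ within $\eta$, with probability at least $2/3$. It uses $\mathrm{poly}(\log N,1/\eta)$ searches and reads only the winning indices. Given the data and $g$ explicitly, it takes $O(Nd\log^2N/\eta^2)+N\,\mathrm{poly}(\log N,1/\eta)$ arithmetic operations.

At fixed accuracy, this cost is nearly linear in the input size. By comparison, the collision statistic on $\sqrt N$ samples costs $N^{3/2}d$ with exhaustive search.

**The $\chi^2$ criterion.** Adaptivity gives no such gain for $\chi^2$, whose value can be decided by a set of mass $N^{-1/2}$.

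> **Proposition 6.** Let $\varepsilon=0$, $d=1$ and $y_j=j$, with $b$ uniform, $N\ge400$ and $1/N\le\tau\le1$. Suppose an algorithm accesses $g$ only through searches that return the winning index and its score. If it distinguishes $\chi^2(m(g)\Vert b)=0$ from $\chi^2(m(g)\Vert b)\ge\tau$ with probability at least $2/3$, then it makes at least $\frac19\sqrt{N/\tau}$ searches in the worst case.

### Limitations and Discussion

The upper bounds need Gaussian noise and the dot-product cost. They control TV, so they allow large relative errors on cells of small total mass. They also leave the $O(Nd)$ pairing cost during flow training unchanged.

The lower bounds concern the stated access models and embeddings. They are not running time bounds for algorithms that read the data and $g$ directly.

For all potentials at once, the optimal dimension lies between $\log^2N$ and $\log^8N$, and we do not close this gap. The results are asymptotic. At the dataset sizes used in SD-FM, the dimension required by Theorem 3 exceeds $d$, and we report no experiments.

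### Conclusion

With Gaussian noise and the dot-product cost, $\Theta(\log^2N)$ cost columns are necessary and sufficient to estimate a semidiscrete marginal to small fixed TV error. Polylogarithmically many suffice to fit the potential. For unregularized couplings, the exponential saving in searches is available for TV and unavailable for $\chi^2$.

## A Omitted Proofs

We use the following published results.

- **(F1)** A standard Gaussian conditioned on a convex set of positive measure has covariance $\preceq I$ (Brascamp and Lieb, 1976).
- **(F2)** If $X,X'$ are standard Gaussian vectors with correlation $t\in[0,1]$, then $\mathbb P(X\in A,X'\in A)\le\gamma(A)^{2/(1+t)}$. A polynomial $f$ of degree two on the uniform cube $\{\pm1\}^n$ has $\|f\|_4\le3\|f\|_2$ (O'Donnell, 2014, Chapters 9 and 11).
- **(F3)** If centered Gaussian vectors $U,V$ have equal variances and $\mathbb EU_iU_k\ge\mathbb EV_iV_k$ for all $i,k$, then $\mathbb P(U\le t)\ge\mathbb P(V\le t)$ for every vector $t$ (Slepian, 1962). Vector inequalities are coordinatewise.
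- **(F4)** For $k\le B$, the singular values of a $B\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt B$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F5)** Suppose a convex body in $\mathbb R^B$ is given by a membership oracle and by inner and outer balls of radii $\rho$ and $R$. Its volume can be estimated to relative error $\alpha$, with probability $1-\alpha$, using $\mathrm{poly}(B,\log(R/\rho),1/\alpha)$ queries and operations (Dyer et al., 1991).

It suffices to prove Theorems 1 and 3 for $\varepsilon=0$. Indeed, let $\Gamma$ have independent standard Gumbel entries. The regularized marginal at $g$ is the average of the unregularized marginals at $g+\varepsilon\log b+\varepsilon\Gamma$. This holds for both the data and the sketch, and TV is jointly convex.

### A.1 Dilations of Convex Partitions

If $p=\gamma(K)>0$ and $\mu=\mathbb E[X\mid X\in K]$, Jensen's inequality gives $e^{|\mu|^2}\le\mathbb E[e^{\langle\mu,X\rangle}\mid X\in K]\le e^{|\mu|^2/2}/p$. Hence
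$$|\mu|^2\le2\log(1/p).\tag{1}$$

*Proof of Proposition 2.* Let $K$ be convex, with mass $p>0$, conditional mean $\mu$ and conditional covariance $\Sigma$. By (F1) and (1),
$$\frac{d}{dr}\Big|_{r=1}\mathbb P(rX\in K)=\mathbb E\big[(|X|^2-d)\mathbf 1_K(X)\big]=p\big(|\mu|^2+\operatorname{tr}\Sigma-d\big)\le2p\log\frac1p.$$
Up to sign and normalization, this derivative is the total convex influence of De et al. (2022).

Applying the bound to $K_j/r$ gives $rp_j'(r)\le2p_j(r)\log(1/p_j(r))$. Null cells stay null. A law on $N$ points has entropy at most $\log N$, so for $r_1<r_2$,
$$\sum_j\big(p_j(r_2)-p_j(r_1)\big)_+\le\int_{r_1}^{r_2}\frac{2\log N}{r}\,dr.\qquad\square$$

### A.2 One Potential

**Lemma 7.** *Let $A\subset\mathbb R^d$ be Borel with $p=\gamma(A)>0$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^B$, and set $\hat p=\mathbb P(G\theta\in A\mid G)$. Then $\mathbb E|\hat p-p|\le Cp\log(e/p)/\sqrt B$.*

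*Proof.* Put $\lambda=\log(e/p)\ge1$. Since $G\theta\sim\gamma$ for each fixed $\theta$, we have $\mathbb E\hat p=p$. If $\lambda^2>B$, the bound $\mathbb E|\hat p-p|\le2p$ suffices, so assume $\lambda^2\le B$.

Let $\psi(t)$ be the probability that two standard Gaussian vectors with correlation $t$ both lie in $A$. The Hermite expansion gives $\psi(t)=\sum_kw_kt^k$, with $w_k\ge0$ and $w_0=p^2$. By (F2), $\psi(t)\le p^2e^{2\lambda t}$ on $[0,1]$. It follows that
$$\sum_{k\ge2}w_kt^k\le e^2p^2\lambda^2t^2e^{2\lambda t},\qquad t\in[0,1].$$
For $t\ge1/\lambda$ this is immediate. For $t\le1/\lambda$, the left side is at most $(\lambda t)^2\psi(1/\lambda)$.

Let $\rho=\langle\theta,\theta'\rangle$ for an independent copy $\theta'$, so that $\mathbb E\hat p^2=\mathbb E\psi(\rho)$. The variable $\rho$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/B)$. Thus $\mathbb E\rho^4\le3/B^2$ and $\mathbb Ee^{4\lambda|\rho|}\le2e^8$. The linear term of $\psi(\rho)$ has mean zero, so Cauchy–Schwarz gives
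$$\operatorname{Var}\hat p\le e^2p^2\lambda^2\,\mathbb E\big[\rho^2e^{2\lambda|\rho|}\big]\le Cp^2\lambda^2/B.\qquad\square$$

**Lemma 8.** *Let $R>0$ be independent of $(G,\theta)$, and set $\hat m_j=\mathbb P(RG\theta\in K_j\mid G)$. Then*
$$\mathbb E\,\mathrm{TV}(\hat m,m(g))\le C\log N\,\big(B^{-1/2}+\mathbb E|\log R|\big).$$

*Proof.* By convexity of TV, we may condition on $R=r$. Apply Lemma 7 to the sets $K_j/r$ and sum over $j$; null sets contribute nothing. The expected distance from $\hat m$ to $p(r)$ is at most $C(1+\log N)/\sqrt B$. Proposition 2 bounds the distance from $p(r)$ to $p(1)=m(g)$. $\square$

*Proof of Theorem 1.* For $Z\sim\mathcal N(0,I_B)$, we have $\langle Z,\tilde y_j\rangle=\langle GZ/\sqrt B,y_j\rangle$. So $\tilde m(g)$ is the vector $\hat m$ of Lemma 8 with $R=|Z|/\sqrt B$. The logarithm of $|Z|^2/B$ has mean and variance $O(1/B)$, which gives $\mathbb E|\log R|\le C/\sqrt B$. $\square$

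### A.3 All Potentials

**Lemma 9.** *Let $K=\{x:\langle a_i,x\rangle\le\beta_i\ \forall i\}$ be a polyhedron with nonzero normals, mass $p=\gamma(K)>0$ and Gaussian barycenter $\mu$. Put $s_i=\beta_i-\langle a_i,\mu\rangle>0$. There is a subspace $V$, spanned by at most $\log(2/p)$ of the $a_i$, such that $\operatorname{dist}(a_i,V)\le6s_i$ for every $i$.*

*Proof.* Start from $V=\{0\}$. While some $a_i$ violates the bound, add it to $V$. Suppose that $k\ge1$ normals are selected, and consider the $k$ corresponding variables $z_i=(\beta_i-\langle a_i,X\rangle)/s_i$.

By Gram–Schmidt, their covariance has determinant at least $36^k$. Their joint density is therefore at most $(6\sqrt{2\pi})^{-k}$.

Given $X\in K$, they are nonnegative with mean one. By Markov's inequality, they then lie in the simplex $\{z\ge0:\sum z_i\le2k\}$ with probability at least $1/2$. This simplex has volume $(2k)^k/k!\le(2e)^k$. Hence
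$$\frac p2\le\Big(\frac{2e}{6\sqrt{2\pi}}\Big)^k\le e^{-k}.\qquad\square$$

For the rest of this subsection, set
$$L=\log(NB),\qquad\kappa=\frac{21L}{\sqrt B},\qquad\delta=\sqrt{48\kappa L},\qquad h=18\delta.$$
Theorem 3 is trivial unless $L^2/B^{1/4}$ is below a small absolute constant. We may therefore assume $L\ge1$, $21\kappa L\le1/2$ and $3hL\le1/2$.

Let $\Pi=G^\top/\sqrt B$. Let $\mathcal E$ be the event that
$$|\langle\Pi v,\Pi w\rangle-\langle v,w\rangle|\le\kappa|v||w|\tag{2}$$
whenever $v$ and $w$ lie in a common span of at most $4L$ differences $y_i-y_j$. There are at most $N^{8L}\le e^{8L^2}$ such spans. By (F4) with $t=5L$,
$$\mathbb P(\mathcal E^c)\le2e^{8L^2-25L^2/2}\le e^{-L}.$$
This event does not involve $g$. Fix $G\in\mathcal E$, and let $\tilde X=\Pi^\top Z$ with $Z\sim\mathcal N(0,I_B)$.

Now fix any $g$ and $j$. Let $K$ be the polyhedron with $a_i=y_i-y_j$ and $\beta_i=g_j-g_i$ for $i\ne j$. Its bounding hyperplanes are null for both $X$ and $\tilde X$, since $\Pi a_i\ne0$. So $m_j(g)=\gamma(K)$ and $\tilde m_j(g)=\mathbb P(\tilde X\in K)$.

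**Lemma 10.** *If $\gamma(K)\ge e^{-L}$ and $K$ has barycenter $\mu$, then*
$$\mathbb P(\tilde X\in K)\ge(1-21\kappa L)\,\gamma\big(h\mu+(1-h)K\big)-e^{-L}.$$

*Proof.* **Coordinates.** Take $V$ from Lemma 9, with $k=\dim V\le2L$, and put $\sigma_i=\operatorname{dist}(a_i,V)$. Let $W$ and $\tilde W$ be the orthogonal projections of $X$ and $\tilde X$ onto $V$. For each $i$ with $\sigma_i>0$, define
$$e_i=P_{V^\perp}a_i/\sigma_i,\qquad\zeta_i=\langle e_i,X\rangle,\qquad\tilde\zeta_i=\langle e_i,\tilde X\rangle,\qquad t_i(w)=\frac{\beta_i-\langle a_i,w\rangle}{\sigma_i}.$$
Let $K_0\subset V$ be cut out by the constraints with $\sigma_i=0$. Then $X\in K$ if and only if $W\in K_0$ and $\zeta\le t(W)$. The same holds with tildes. Note that $W$ and $\zeta$ are independent.

**Covariances.** The space $V$ and any two $e_i$ lie in a span of $k+2\le4L$ differences. By (2),
$$\|\operatorname{Cov}\tilde W-I_V\|_{\rm op}\le\kappa,\qquad|\operatorname{Cov}(\tilde W,\tilde\zeta_i)|\le\kappa,\qquad|\mathbb E\tilde\zeta_i\tilde\zeta_{i'}-\mathbb E\zeta_i\zeta_{i'}|\le\kappa,$$
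where the middle norm is Euclidean. Write $\tilde\zeta=\ell+\zeta'$ with $\ell=\mathbb E[\tilde\zeta\mid\tilde W]$. Then $\zeta'$ is independent of $\tilde W$, and $\operatorname{Var}\ell_i\le\kappa^2/(1-\kappa)\le\kappa$. Hence the covariances of $\zeta'$ and $\zeta$ differ entrywise by at most $2\kappa$.

**Comparison.** With fresh independent standard Gaussians $\xi_0,\xi_1,\dots$, set
$$n'_i=\sqrt{2\kappa}\,\xi_0+\sqrt{1+2\kappa-\operatorname{Var}\zeta'_i}\;\xi_i,\qquad n_i=2\sqrt\kappa\,\xi_i.$$
All coordinates of $\zeta'+n'$ and of $\zeta+n$ have variance $1+4\kappa$. The covariances of the first vector dominate those of the second, so (F3) applies.

Each coordinate of $\ell$, $n'$ and $n$ is a centered Gaussian of variance at most $6\kappa$. So each of these three vectors has sup-norm at most $\delta$, except with probability $2Ne^{-4L}\le2e^{-3L}$.

Define $f(w)=\mathbf 1_{K_0}(w)\,\mathbb P(\zeta\le t(w)-3\delta)$. For $w\in K_0$,
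$$\mathbb P\big(\zeta'+n'\le t(w)-2\delta\big)\ge\mathbb P\big(\zeta+n\le t(w)-2\delta\big)\ge f(w)-2e^{-3L}.$$
Since $\zeta'+n'$ is independent of $\tilde W$, it follows that
$$\mathbb P(\tilde X\in K)\ge\mathbb P\big(\tilde W\in K_0,\ \zeta'+n'\le t(\tilde W)-2\delta\big)-4e^{-3L}\ge\mathbb Ef(\tilde W)-6e^{-3L}.$$

**Change of measure on $V$.** The logarithm of the density ratio of $\tilde W$ to $W$ at $w$ is at least $-\kappa k/2-\kappa|w|^2$. This is at least $-21\kappa L$ when $|w|^2\le20L$. Also, $\mathbb P(|W|^2>20L)\le2^{k/2}e^{-5L}\le e^{-3L}$. Hence
$$\mathbb Ef(\tilde W)\ge(1-21\kappa L)\,\mathbb Ef(W)-e^{-3L}.$$
Finally, $3\delta\sigma_i\le hs_i$ by Lemma 9, so
$$\mathbb Ef(W)\ge\mathbb P\big(\langle a_i,X\rangle\le\beta_i-hs_i\ \forall i\big)=\gamma\big(h\mu+(1-h)K\big).$$
The additive errors sum to $7e^{-3L}\le e^{-L}$. $\square$

*Proof of Theorem 3.* Work on $\mathcal E$ and fix any $g$. Put $r=1/(1-h)$, and let $p_j(r)$ be as in Proposition 2. For a cell $K$ of mass $m_j(g)\ge e^{-L}$,
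$$\gamma\big(h\mu+(1-h)K\big)=\mathbb E\big[\mathbf 1_K(rX)\,e^{-h\langle\mu,X\rangle-h^2|\mu|^2/2}\big].$$
By (1), $|\mu|^2\le2L$, so $\langle\mu,X\rangle\le2L$ except with probability $e^{-L}$. The right side is therefore at least $(1-3hL)p_j(r)-e^{-L}$. Lemma 10 now gives
$$\tilde m_j(g)\ge(1-21\kappa L-3hL)\,p_j(r)-2e^{-L}.$$
Every other cell has $(m_j(g)-\tilde m_j(g))_+\le e^{-L}$. Sum over $j$, and use Proposition 2 with $\log r\le2h$:
$$\mathrm{TV}(m(g),\tilde m(g))\le\mathrm{TV}(p(1),p(r))+21\kappa L+3hL+\frac2B\le7hL+21\kappa L+\frac2B.$$
The last expression is at most $CL^2/B^{1/4}$. $\square$

### A.4 Lower Bounds

*Proof of Theorem 4(a).* We use a packing of the kind used for learning Gaussian and Ising models (Devroye et al., 2020), and show that it stays separated after taking signs.

**Packing.** Let $n=\lfloor\log_2N\rfloor\ge8$, $M=\binom n2$ and $\eta=\min\{1/2,\sqrt{M/(32B)}\}$. By the Varshamov–Gilbert bound, there is $\Omega\subset\{\pm1\}^M$ with $\log|\Omega|\ge M/8$ and pairwise Hamming distances at least $M/4$.

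View $\omega\in\Omega$ as a symmetric matrix with zero diagonal, and set $\Sigma_\omega=I+\eta\omega/n$. Since $\|\Sigma_\omega-I\|_F\le\eta$,
$$\chi^2\big(\mathcal N(0,\Sigma_\omega)\Vert\mathcal N(0,I)\big)=\det\big(I-(\Sigma_\omega-I)^2\big)^{-1/2}-1\le\eta^2.\tag{3}$$

**Separation.** Let $q_\omega$ be the law of the sign vector of $\mathcal N(0,\Sigma_\omega)$. For $\omega\ne\omega'$, put $\Delta=2^n(q_\omega-q_{\omega'})$, and take norms under the uniform law on $\{\pm1\}^n$. By (3) and data processing, $\|\Delta\|_2\le2\eta$.

Let $S$ be the set of pairs $\{i,k\}$ on which $\omega$ and $\omega'$ differ, and let $f(z)=|S|^{-1/2}\sum_S\omega_{ik}z_iz_k$. Then $\|f\|_2=1$. Signs of Gaussians with correlation $t$ have correlation $\frac2\pi\arcsin t$, so
$$\langle f,\Delta\rangle=\tfrac4\pi\sqrt{|S|}\arcsin(\eta/n)\ge\eta/\pi.$$
On the other hand, Hölder's inequality and (F2) give
$$\langle f,\Delta\rangle\le3\|\Delta\|_{4/3}\le3\|\Delta\|_1^{1/2}\|\Delta\|_2^{1/2}.$$
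Therefore $\mathrm{TV}(q_\omega,q_{\omega'})\ge\eta/(36\pi^2)\ge4\alpha$, where $\alpha=\eta/1600$.

**Dataset.** Draw $\omega$ uniformly from $\Omega$. Draw $H\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/d)$ entries, and set $A=\Sigma_\omega^{1/2}H$. The data points are $A^\top z$ for $z\in\{\pm1\}^n$. We pad them to $N$ points using fixed distinct $z\in(-1,1)^n$, whose cells are null.

At $g=0$, the winner is $\operatorname{sign}(AX)$. Since $HH^\top\to I$ as $d\to\infty$, we can choose $d\ge\max\{B,n\}$ so that $\mathrm{TV}(m(0),q_\omega)\le\alpha$ with probability at least $7/8$.

**Information.** A cost column is a function of $Ax$, so we may reveal $Ax$ itself. By linearity, we may assume that the queries are orthonormal. Given $\omega$, the answers are then independent $\mathcal N(0,\Sigma_\omega/d)$ vectors, even when the queries are adaptive. By (3), the transcript carries at most $B\eta^2\le M/32$ nats about $\omega$.

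By Fano's inequality, any guess of $\omega$ fails with probability at least $1/2$. However, the $q_{\omega'}$ nearest to $\hat m$ identifies $\omega$ whenever $\mathrm{TV}(\hat m,m(0))<\alpha$ and $\mathrm{TV}(m(0),q_\omega)\le\alpha$. So $\mathrm{TV}(\hat m,m(0))\ge\alpha$ with probability at least $3/8$. Some realization of the dataset therefore has expected error at least $3\alpha/8$. $\square$

*Proof of Theorem 4(b).* Take the standard basis of $\mathbb R^{N-1}$ together with $y_N=0$. Let $\Phi$ be the standard normal distribution function. The potential $(0,\dots,0,t)$ gives $y_N$ mass $\Phi(t)^{N-1}$. Let $g^1$ and $g^2$ correspond to the values $t_1<t_2$ at which this mass is $0.1$ and $0.9$.

As $N\to\infty$, we have $t_1^2\sim2\log N$ and
$$e^{t_1(t_2-t_1)}\le\frac{1-\Phi(t_1)}{1-\Phi(t_2)}\longrightarrow\frac{\log10}{\log(10/9)}<e^{3.1}.$$
Hence $r=t_1/t_2$ satisfies $|\log r|\le(t_2-t_1)/t_1\le2/\log N$ for $N\ge N_0$.

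For any points in $\mathbb R^D$, the winner at noise $Z$ under $g^2$ is the winner at $rZ$ under $g^1$. By data processing and Pinsker's inequality,
$$\mathrm{TV}\big(m'(g^1),m'(g^2)\big)\le\sqrt{\tfrac D4\,(r^2-1-2\log r)}\le\sqrt{D/2}\,|\log r|\le\frac{\sqrt{2D}}{\log N}.$$
The triangle inequality gives $0.8\le\frac12+\sqrt{2D}/\log N$. Thus $D\ge0.045\log^2N$. $\square$

### A.5 Convergence Criteria

*Proof of Theorem 5.* Let $U$ be uniform in the unit ball $\mathbb B\subset\mathbb R^B$, so that $\mathbb E\big|\log|U|\big|=1/B$. Let $\hat m_j$ be the relative volume of the convex set
$$C_j=\{u\in\mathbb B:J_g(Gu)=j\}.$$
By Lemma 8 and Markov's inequality, $B=\lceil C\log^2N/\eta^2\rceil$ gives $\mathrm{TV}(\hat m,m(g))\le\eta/4$ with probability at least $0.9$. Fix such a $G$. With $J=J_g(GU)$,
$$\mathrm{TV}(\hat m,b)=\mathbb E\,(1-b_J/\hat m_J)_+.$$

A convex subset of $\mathbb B$ has surface area at most $B\operatorname{vol}(\mathbb B)$. Its points within $\rho$ of its boundary therefore have relative volume at most $\rho B$. For $\rho=\eta/(8NB)$, the ball of radius $\rho$ around $U$ lies in $C_J$ except with probability $\eta/8$. The ball of radius $2$ around $U$ always contains $C_J$.

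When the inner ball is valid, (F5) returns $v$ with $|\log(v/\hat m_J)|\le\eta/8$, except with probability $\eta/8$. The function $(1-b_J/v)_+$ takes values in $[0,1]$ and is $1$-Lipschitz in $\log v$. So each trial of Algorithm 1 has bias at most $3\eta/8$.

The average of $O(\eta^{-2})$ trials is within $3\eta/8$ of its mean with probability at least $0.9$. The three errors sum to $\eta$.

Each membership query is one search, and $B$ and $\log(1/\rho)$ are at most $\mathrm{poly}(\log N,1/\eta)$. Given explicit data, we compute all $G^\top y_j$ once in $O(NdB)$ operations. Each search then costs $O(NB)$. $\square$

*Proof of Proposition 6.* Let $t_j=\Phi^{-1}(j/N)$ for $1\le j<N$, and choose $g$ with $g_j-g_{j+1}=t_j$. Every cell has mass $1/N$, and the scores $jx+g_j$ are concave in $j$.

Put $w=\lceil\sqrt{2\tau N}\rceil$. The set $\{2,\dots,N-1\}$ contains $M=\lfloor(N-2)/w\rfloor\ge\frac13\sqrt{N/\tau}$ disjoint blocks of $w$ consecutive indices.

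For each block, define an alternative potential by lowering its entries strictly below the linear interpolation between the two adjacent indices. Indices in the block then never win. By concavity, their total mass $w/N$ passes to the two adjacent indices. So the alternative has $\chi^2\ge w^2/(2N)\ge\tau$.

A search has the same answer under $g$ and under an alternative unless its winner under $g$ lies in the altered block. If the algorithm makes at most $T$ searches, some block is hit under $g$ with probability at most $T/M$. Distinguishing that alternative from $g$ requires $T/M\ge1/3$. $\square$

**Remark 11 (distances do not control marginals).** Keep the balanced potential $g$ from the last proof. Move $y_j=j$ to $(j,\alpha c_j)\in\mathbb R^2$, where $\alpha=N^{-1/2}$, $c_j\in\{-1,0,1\}$ and $c_j\equiv j\pmod 3$. Distances change by a factor $1+O(1/N)$.

Suppose that $3\mid j$ and $N/4\le j\le3N/4$. Comparing $j$ with $j\pm1$ and $j\pm2$ confines its new cell to
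$$t_{j-1}\le x_1+\alpha x_2\le t_j,\qquad t_{j-2}+t_{j-1}\le2x_1-\alpha x_2\le t_j+t_{j+1}.$$
This parallelogram has area $O(N^{-3/2})$. The total mass of these cells therefore drops from $1/6+o(1)$ to $O(N^{-1/2})$.

## B Algorithms

**Algorithm 1: EstimateTV**

**Input:** a search routine $J_g$, weights $b$, accuracy $\eta$.

1. Set $B=\lceil C\log^2N/\eta^2\rceil$ and draw a standard Gaussian matrix $G\in\mathbb R^{d\times B}$.
2. Repeat independently $\lceil C/\eta^2\rceil$ times:
   1. Draw $U$ uniformly from the unit ball of $\mathbb R^B$, and set $j=J_g(GU)$.
   2. Run (F5) with $\alpha=\eta/16$ on $\{u:|u|\le1,\ J_g(Gu)=j\}$, using the balls of radii $\eta/(8NB)$ and $2$ around $U$. Let $v$ be its output divided by the volume of the unit ball.
   3. Record $(1-b_j/v)_+$. Record $0$ if the run exceeds its time bound or returns no positive value.
3. Return the average of the recorded values.
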